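# N-PERSON DIFFERENTIAL GAMES: FINITE ELEMENT STABILITY ON ALL MESHES IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite element error estimates for differential games rest on a discrete inf-sup condition. We prove that no algorithm decides whether this condition holds uniformly on all fine meshes, even for linear-quadratic games with constant rational coefficients and a unique equilibrium. If the costs contain products of different players' controls, seven players suffice, each using one standard element of degree at most three on a common mesh. With real coefficients, every compact subset of $[0,1]^d$ is exactly the set of unstable parameters of an affine family of such games, although every member is stable on uniform meshes.

The same holds for the min-max penalty method at a fixed penalty parameter, with three players, no products of different controls, and elements of degree at most six chosen componentwise. Both constructions use a $C^1$ element. For Lagrange elements and constant control weights, we show that uniform meshes are the worst case, and we give a decidable necessary and sufficient condition for stability.

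## §0. Introduction

Chen, Mills, Zheng and Shaw [7] compute equilibrium strategies of N-person differential games by penalizing the state equations in a min-max problem and then applying finite elements. Their error estimate depends on a discrete inf-sup condition, called (H2) in [7], which they could not verify for their test problem. For one player with a strongly convex cost, such a condition is automatic. For several players the equations are indefinite or nonsymmetric, and one would like a criterion in terms of the coefficients and the elements. The same question arises for every mixed finite element method [3].

The available tools include macroelement conditions [16] and numerical tests on chosen meshes [2], [6]. The forms which are stable for *every* approximating sequence of subspaces are characterized in [1]. On uniform grids, von Neumann stability can be decided by quantifier elimination [12]. Variable steps are known to lead to products of matrices [10], and the boundedness of such products is undecidable [5]. So are the stability of switched systems [17] and of polynomial vector fields [13], and the spectral gap of quantum spin systems [8], [4]. We know of no earlier undecidability result for the discrete inf-sup condition. Here the coefficients are constant and the elements are fixed, so any computation must be carried by the lengths of the cells.

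Our main objective is to show that the desired criterion does not exist in general. Any effectively closed set can be the set of unstable parameters, both for the direct Galerkin method (Theorem 1.2) and for the penalty method (Theorem 4.1). The games we construct have controls of large, but fixed, dimension. We then show that a criterion does exist for Lagrange elements (Theorem 5.1).

We use the following notation. All spaces are real.

- $\Delta$ is a mesh $0=t_0<\dots<t_n=T$, $n\ge2$, with $h_k=t_k-t_{k-1}$, $r_k=1/h_k$ and $|\Delta|=\max h_k$.
- $S_p^{-1}$ is the space of piecewise polynomials of degree $\le p$ on $\Delta$. We put $S_p^0=S_p^{-1}\cap C^0$ for $p\ge1$ and $S_p^1=S_p^{-1}\cap C^1$ for $p\ge2$. We call $S_p^{-1}$ and $S_p^0$ *Lagrange elements*. The space $S_3^1$ consists of the Hermite cubics.
- $P_V$ is the $L^2$-orthogonal projection onto $V$.
- $\Lambda_j$ is the orthogonal projection onto the functions which, on each cell, are multiples of the $j$-th Legendre polynomial of that cell.
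- $(\Sigma y)_k=y_k+y_{k-1}$ and $(\delta y)_k=y_k-y_{k-1}$ for $y=(y_0,\dots,y_n)$.
- $\beta(L)=\min\{\|Lw\|:\|w\|=1\}$ for a linear map $L$ on a finite-dimensional space.
- A matrix depending on $\theta\in\mathbb R^d$ is *rational affine* if its entries are affine in $\theta$ with rational coefficients.

The main theorem is stated in §1 and proved in §2 and §3. The penalty method is treated in §4, and Lagrange elements in §5. Examples are collected in §6.

## §1. The Finite Element Equations. Statement of the Main Theorem.

Consider the dynamics and costs

$$\dot x=Ax+\sum_{i=1}^NB_iu_i+f,\qquad x(0)=0,\tag{1.1}$$

$$J_i=\int_0^T\Big[\tfrac12|C_ix-z_i|^2+\tfrac12\langle M_{ii}u_i,u_i\rangle+\sum_{j\ne i}\langle M_{ij}u_j,u_i\rangle-\langle g_i,u_i\rangle\Big]dt.\tag{1.2}$$

The matrices $A,B_i,C_i$ are bounded and measurable, and $f,z_i,g_i\in L^2$. The block matrix $M=(M_{ij})$ is constant, and each $M_{ii}$ is symmetric positive definite.

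Each $J_i$ is strictly convex in $u_i$. After eliminating $x$, the open-loop equilibria are therefore the solutions of

$$Gu=g+g^0,\qquad G=M+K,$$

where $K$ is a compact integral operator on $L^2$ and $g^0$ is determined by $f$ and the $z_i$. We call the game *well posed* if $G$ is invertible. Then $M$ is invertible, since otherwise $G$ would be compact on an infinite-dimensional subspace. Conversely, if $M$ is invertible, the game is well posed for small $T$.

Assign an element to each scalar component of $u$, and let $S_\Delta$ be the product space. Put $G_\Delta=P_{S_\Delta}G|_{S_\Delta}$, and define $M_\Delta$ in the same way. The equilibria of the game restricted to $S_\Delta$ are the solutions of

$$G_\Delta u_\Delta=P_{S_\Delta}(g+g^0).\tag{1.3}$$

The number $\beta(G_\Delta)$ is the discrete inf-sup constant. The method is *stable* if $\liminf_{|\Delta|\to0}\beta(G_\Delta)>0$, the lower limit being taken over all meshes.

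Along any sequence of meshes on which $\beta(G_\Delta)$ is bounded away from zero, the standard argument [3] gives

$$\|u-u_\Delta\|\le C\inf_{v\in S_\Delta}\|u-v\|.\tag{1.4}$$

If instead $\beta(G_\Delta)\to0$, then either (1.3) is singular infinitely often or, by the uniform boundedness principle, the $u_\Delta$ are unbounded for some $g$.

We write $L_\Delta\sim L'_\Delta$ if, along every sequence of meshes with $|\Delta|\to0$, we have $\beta(L_\Delta)\to0$ exactly when $\beta(L'_\Delta)\to0$. Composition with uniformly bounded isomorphisms having uniformly bounded inverses preserves this relation. Block elimination therefore gives

$$\begin{pmatrix}U&V_1\\V_2&V_3\end{pmatrix}\sim V_3-V_2U^{-1}V_1,\qquad I-V_1V_2\sim I-V_2V_1,\tag{1.5}$$

whenever $U$, $U^{-1}$ and the $V_i$ are bounded uniformly in $\Delta$.

**Lemma 1.1** *If $G$ and $G'$ are invertible and $G-G'$ is compact, then $G_\Delta\sim G'_\Delta$.*

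*Proof:* Let $u_\Delta\in S_\Delta$ be unit vectors with $G_\Delta u_\Delta\to0$. Since $P_{S_\Delta}\to I$ strongly, every weak cluster point $u$ satisfies $Gu=0$. Hence $u_\Delta\rightharpoonup0$, so $(G-G')u_\Delta\to0$ and $G'_\Delta u_\Delta\to0$. The converse follows by symmetry. □

A set $E\subset[0,1]^d$ is *effectively closed* if $E=[0,1]^d\setminus\bigcup_jO_j$, where an algorithm lists the $O_j$, which are open boxes with rational corners. Fix $\kappa>1$. We say that a family $L_\Delta(\theta)$ *realizes* $E$ if the following hold.

(R1) For $\theta\notin E$, $\liminf_{|\Delta|\to0}\beta(L_\Delta(\theta))>0$.

(R2) For $\theta\in E$, $\beta(L_\Delta(\theta))\to0$ along some sequence of meshes with $|\Delta|\to0$ and $\max h_k\le\kappa\min h_k$.

(R3) For every $\theta$, $\liminf\beta(L_\Delta(\theta))>0$ along the uniform meshes.

**Theorem 1.2** *Let $E\subset[0,1]^d$ be effectively closed and let $\kappa>1$. Let $N=7$, and let the players use, for all their components, the respective elements*

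$$S_0^{-1},\quad S_1^{-1},\quad S_2^{-1},\quad S_3^{-1},\quad S_3^{-1},\quad S_3^0,\quad S_3^1.\tag{1.6}$$

*There is a rational affine matrix $M(\theta)$, with $M_{ii}=I$ and invertible for all $\theta\in\mathbb R^d$, such that $M_\Delta(\theta)$ realizes $E$. Consequently, for every well-posed game with $M=M(\theta)$:*

*(i) if $\theta\notin E$, the estimate (1.4) holds on all sufficiently fine meshes;*

*(ii) if $\theta\in E$, the method fails to converge for some $g$ along a sequence of meshes as in (R2);*

*(iii) for every $\theta$, the estimate (1.4) holds on all sufficiently fine uniform meshes.*

**Corollary 1.3** *There is a fixed family of well-posed seven-person games, with constant coefficients which are rational affine in $\theta\in[0,1]$, for which no algorithm decides from a rational $\theta$ whether the method with the elements (1.6) is stable.*

*Proof:* Let $E$ consist of $0$ and the numbers $1/l$ for which the $l$-th Turing machine never halts. Its complement is listed as follows: list all intervals $(1/(l+1),1/l)$, and list a small interval around $1/l$ when machine $l$ halts. Fix any rational $A,B_i,C_i$, and take $T$ rational and so small that the game is well posed for all $\theta\in[0,1]$. By Theorem 1.2, the method is stable at $\theta=1/l$ exactly when machine $l$ halts. □

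**Corollary 1.4** *If $M(\theta)$ is allowed to be affine with real coefficients, Theorem 1.2 holds for every compact $E\subset[0,1]^d$. The size of $M$ can be taken independent of $E$.*

*Proof:* Enumerate all open rational boxes $O_j\subset\mathbb R^d$. Let $\tilde E\subset[0,1]^{d+1}$ consist of the pairs $(\theta,\tau)$ such that $\tau=\sum_j2c_j3^{-j}$ with $c_j\in\{0,1\}$, and $\theta\notin O_j$ whenever $c_j=1$. This set is effectively closed, and every compact $E$ is its section at some $\tau$. Apply Theorem 1.2 to $\tilde E$ and fix that $\tau$. □

**Remark 1.5** We have $|\beta(M_\Delta)-\beta(M'_\Delta)|\le\|M-M'\|$. So the set of $\theta$ for which $M_\Delta(\theta)$ is unstable is always closed. By Corollary 1.4, this is the only restriction on it within $[0,1]^d$.

## §2. Turing Machines and Products of Matrices.

We first encode a computation as an equality between two infinite words. This is the idea of the infinite Post correspondence problem [15], which Dube [9] combined with contracting affine maps. We need a version which also reads one binary digit of each coordinate of $\theta$ at every step.

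Consider a finite directed graph with a start vertex. Each edge carries a label $(c,c',c'',\omega)$, where $c,c',c''$ belong to a finite alphabet with a distinguished letter $c_*$, and $\omega\in\{0,1\}^d$. An infinite path from the start vertex, with labels $(c_k,c_k',c_k'',\omega_k)_{k\ge1}$, is *consistent* if

$$c_1=c_*,\qquad c_{2k}=c_k',\qquad c_{2k+1}=c_k''\qquad(k\ge1).\tag{2.1}$$

Its *value* is $\sum_k2^{-k}\omega_k$.

**Lemma 2.1** *Every effectively closed set $E$ is the set of values of the consistent paths of some such graph.*

*Proof:* Let $\mathsf T$ be a Turing machine which reads $\omega_1,\omega_2,\dots$ and searches for $l,j$ with

$$\sum_{k\le l}2^{-k}\omega_k+[0,2^{-l}]^d\subset O_j.$$

It halts exactly when $\sum_k2^{-k}\omega_k\notin E$.

The graph will be the transition graph of a nondeterministic finite automaton which, at step $k$, reads $c_k$ and writes $c'_kc''_k$. Call the word $c_{2^l}\cdots c_{2^{l+1}-1}$ *row* $l$. Condition (2.1) says that the automaton makes successive passes, reading row $l$ while it writes row $l+1$.

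Each letter has four fields: a flag, a digit from $\{0,1\}^d$, an activity bit and a work symbol. The letter $c_*$ is flagged. The letter $c'_k$, which we call the copy of $c_k$, has the same flag and digit as $c_k$. The letter $c''_k$ is unflagged and inactive, and its digit is $\omega_k$, which is chosen freely.

It follows that the flag marks the first letter of each row. Row $l$ contains $\omega_1,\dots,\omega_{2^l-1}$, and $\omega_k$ stands at the unique index of the form $(2k+1)2^i$ in that row. This index can be computed in space $O(l)$. Hence there is a deterministic linear bounded automaton $\mathsf L$ which, given the digits of row $l$, simulates $l$ steps of $\mathsf T$. It rejects if $\mathsf T$ halts in that time, and accepts otherwise.

The finite automaton works in rounds. In the first pass of a round, it makes all copies active and writes the initial configuration of $\mathsf L$ on them. In each later pass of the round, it copies the inactive letters unchanged and performs one step of $\mathsf L$ on the active letters.

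Finite memory suffices for this, because the new work symbol depends only on a letter and its two nearest active neighbours. The automaton remembers the left neighbour and guesses the right one, or guesses that there is none. It checks the guess at the next active or flagged letter. A wrong guess has no continuation.

When $\mathsf L$ accepts, the next pass begins a new round. When $\mathsf L$ rejects, there is no continuation. Every round is finite, so an infinite consistent path contains rounds with arbitrarily large $l$. Such a path with given digits $(\omega_k)$ therefore exists exactly when $\mathsf T$ never halts on them. □

For edges $s,t$ of a directed graph, write $s\to t$ if $s$ ends where $t$ begins. Given matrices $\Phi_s$, an *orbit* is a sequence $(s_k,\xi_k)_{k\in\mathbb Z}$ with $s_k\to s_{k+1}$ and $\xi_{k+1}=\Phi_{s_k}\xi_k$. Put $q=21/20$.

**Lemma 2.2** *Let $E$ be effectively closed. There is a finite directed graph with no loops and with at most one edge between any two vertices, and there are rational affine matrices $\Phi_s(\theta)$, invertible for every $\theta\in\mathbb R^d$, such that:*

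*(i) if $\theta\in E$, there is a nonzero orbit with $\xi_k\to0$ as $k\to\pm\infty$;*

*(ii) if $\theta\notin E$, every orbit with $|\xi_k|=O(q^{|k|})$ is zero.*

*Proof:* Start from the graph of Lemma 2.1. Identify its alphabet with $\{0,\dots,b-2\}$, where $c_*=0$. Expansions in base $b$ which omit the digit $b-1$ are unique. So (2.1) is equivalent to

$$\sum_{k\ge1}\big[c_kb^{-k}-(c_k'+c_k''/b)\,b^{-2k}\big]=0.\tag{2.2}$$

Write $\xi=(\alpha_1,\alpha_2,\alpha_3,\zeta_0,\zeta)\in\mathbb R^{4+d}$. To an edge with label $(c,c',c'',\omega)$ attach the invertible matrix

$$\Phi\xi=\frac32\Big(\frac{\alpha_1}b,\ \frac{\alpha_2}{b^2},\ \frac{\alpha_3}2,\ \zeta_0+\frac{c\,\alpha_1}b-\frac{(c'+c''/b)\,\alpha_2}{b^2},\ \zeta-\frac{\alpha_3\,\omega}2\Big).$$

Begin at the start vertex with $\xi^0=(1,1,1,0,\theta)$, and follow an infinite path. After $k$ steps the vector is

$$(3/2)^k\big[(0,0,0,\zeta_0^\infty,\zeta^\infty)+O(2^{-k})\big],\tag{2.3}$$

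where $\zeta_0^\infty$ is the sum in (2.2) and $\zeta^\infty=\theta-\sum2^{-k}\omega_k$. It tends to zero if the path is consistent with value $\theta$. Otherwise it grows like $(3/2)^k$.

Now add a waiting vertex. Give it a loop with matrix $\operatorname{diag}(2,\frac12,\dots,\frac12)$. Give it also an edge to the start vertex, whose matrix is the identity with its first column replaced by $\xi^0$.

If $\theta\in E$, follow the loop from $k=-\infty$ along the first coordinate axis, and then follow a consistent path with value $\theta$. This gives (i).

Next, consider a nonzero orbit with $|\xi_k|=O((6/5)^{|k|})$. It cannot stay at the waiting vertex forever, since it would grow like $2^{|k|}$ in one direction. It cannot stay in the original graph forever either. There the $\alpha_i$ are multiplied at each step by factors at most $3/4$, so the bound as $k\to-\infty$ forces $\alpha_i=0$. The other coordinates then grow like $(3/2)^k$.

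So the orbit waits from $k=-\infty$ and then passes to the start vertex. The bound as $k\to-\infty$ confines it to the first axis while it waits. It therefore arrives as a nonzero multiple of $\xi^0$, and (2.3) gives $\theta\in E$.

Finally, replace each edge by a path of three edges through two new vertices, with matrices $\Phi,I,I$. The new graph has the required form, and (ii) follows because $q^3<6/5$. □

## §3. Products of Matrices and Meshes. Proof of the Main Theorem.

To a mesh we attach two matrices, indexed by the interior nodes. With $\sigma_k=r_k+r_{k+1}$, let $X$ be diagonal and let $Y$ be symmetric tridiagonal with zero diagonal:

$$X_{kk}=\chi(r_k,r_{k+1}),\qquad \chi(r,r')=\frac{(r-r')^2}{r^2-rr'+r'^2},\qquad Y_{k,k+1}=\frac{r_{k+1}}{\sqrt{\sigma_k\sigma_{k+1}}}.\tag{3.1}$$

All entries lie in $[0,1]$, and they are unchanged when the mesh is rescaled. The matrices act componentwise on vector-valued sequences.

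We first realize $E$ by a polynomial in $X$ and $Y$, and then obtain $X$ and $Y$ from the finite element spaces. These spaces do not distinguish the two directions of time, so the direction of the computation must also be read from the mesh.

**Lemma 3.1** *Let $E$ be effectively closed. There is a polynomial $R(\theta;X,Y)$ in the noncommuting variables $X,Y$, with rectangular rational affine matrix coefficients, which realizes $E$.*

*Proof:* Take the graph of Lemma 2.2. Give each vertex a rational number in $[1,\kappa]$. For an edge $s$, let $r_s^-$ and $r_s^+$ be the numbers at its beginning and its end, and put

$$\chi_s=\chi(r_s^-,r_s^+),\qquad \bar\sigma_s=r_s^-+r_s^+.$$

The value $\chi(r,r')$ determines $r/r'$ up to inversion, and different edges have different pairs of endpoints. We can therefore choose the numbers so that the $\chi_s$ are distinct and nonzero.

Let $e_s$ be a rational polynomial which equals $1$ at $\chi_s$ and $0$ at the other $\chi_t$. For a sequence $y$ with values in $\mathbb R^{4+d}$, let $Ry$ consist of the three sequences

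$$\prod_s(X-\chi_s)\,y,\tag{3.2}$$

$$y-\sum_{s\to t}\frac{\bar\sigma_t}{r_s^+}\,e_t(X)\,Y\,e_s(X)\,\Phi_sy,\tag{3.3}$$

$$\sum_se_s(X)\Phi_sy-\sum_{s\to t}\frac{\bar\sigma_s}{r_s^+}\,e_s(X)\,Y\,e_t(X)\,y.\tag{3.4}$$

*Proof of (R3).* On a uniform mesh $X=0$, so (3.2) is a fixed nonzero multiple of $y$.

*Proof of (R2).* Take the orbit $(s_k,\xi_k)$ of Lemma 2.2(i). Form a two-sided infinite mesh in which the cells to the left and right of node $k$ have reciprocal lengths $r^-_{s_k}$ and $r^+_{s_k}$. With $s=s_k$ and $t=s_{k+1}$, we have

$$X_{kk}=\chi_s,\qquad Y_{k,k+1}=r_s^+/\sqrt{\bar\sigma_s\bar\sigma_t}.$$

The relations $s\to t$ and $t\to s$ never hold together. Substitution then shows that $y_k=\bar\sigma_{s_k}^{1/2}\xi_k$ satisfies $Ry=0$.

Keep the nodes $|k|\le l$ as interior nodes, and rescale the resulting mesh to $[0,T]$. For the restricted sequence, $Ry$ vanishes except within a fixed distance of the two ends. Since $y_k\to0$ at both ends, $\|Ry\|\to0$ as $l\to\infty$, while $\|y\|$ stays bounded below.

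*Proof of (R1).* Suppose that along some sequence of meshes there are $y\ne0$ with $\|Ry\|\le\eta\|y\|$, where $0<\eta\to0$. We must show that $\theta\in E$.

We first pass to a limit operator, as in [14]. Extend $X,Y,y$ by zero to $\mathbb Z$, and put $C=2\sum_kq^{-2|k|}$. Then

$$\sum_k\sum_iq^{-2|i-k|}\big(|y_i|^2+\eta^{-2}|(Ry)_i|^2\big)\le C\sum_k|y_k|^2.$$

So for some $k$ with $y_k\ne0$, the inner sum is at most $C|y_k|^2$. Shift this $k$ to $0$ and normalize $|y_0|=1$. We obtain

$$|y_i|\le C^{1/2}q^{|i|},\qquad |(Ry)_i|\le \eta\, C^{1/2}q^{|i|}.$$

Along a subsequence, all entries of $X,Y,y$ converge. In the limit, $X$ is diagonal and $Y$ is symmetric tridiagonal, with zero diagonal and nonnegative entries. Moreover $|y_0|=1$, $|y_k|=O(q^{|k|})$ and $Ry=0$.

Suppose $y_k\ne0$. By (3.2), $X_{kk}=\chi_{s_k}$ for a unique edge $s_k$. Thus $e_s(X)y$ is the restriction of $y$ to the nodes with label $s$. By (3.3), node $k$ has a neighbour $i$ with $y_i\ne0$ and $s_i\to s_k$. By (3.4) and the invertibility of $\Phi_{s_k}$, it has a neighbour $i'$ with $y_{i'}\ne0$ and $s_k\to s_{i'}$. These two neighbours are different.

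By induction, $y_k\ne0$ for every $k$, and each node has a predecessor on one side and a successor on the other. If $s_k\to s_{k+1}$, then $k$ is not the successor of $k+1$, so $s_{k+1}\to s_{k+2}$. In the same way $s_{k-1}\to s_k$. After reflecting $\mathbb Z$ if necessary, we have $s_k\to s_{k+1}$ for all $k$.

With $s=s_k$ and $t=s_{k+1}$, the vanishing of (3.3) at $k+1$ and of (3.4) at $k$ now reads

$$y_{k+1}=\frac{\bar\sigma_t}{r_s^+}Y_{k,k+1}\Phi_sy_k,\qquad \Phi_sy_k=\frac{\bar\sigma_s}{r_s^+}Y_{k,k+1}y_{k+1}.$$

Together these force $Y_{k,k+1}=r_s^+/\sqrt{\bar\sigma_s\bar\sigma_t}$. Hence $\xi_k=\bar\sigma_{s_k}^{-1/2}y_k$ is a nonzero orbit of size $O(q^{|k|})$. Lemma 2.2(ii) gives $\theta\in E$. □

Fix $p\ge3$, and put

$$D=S_p^{-1},\qquad W_0=D\ominus S_p^0,\qquad W_1=D\ominus S_p^1.$$

Thus $W_0\subset W_1$.

**Proposition 3.2** *Let $E$ be effectively closed. There are a product $W\subset D^m$ of copies of $W_0$ and $W_1$, and symmetric rational affine $m\times m$ matrices $Z_j(\theta)$, such that*

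$$\mathcal S=P_W\mathcal Z|_W,\qquad\text{where}\quad \mathcal Z=\sum_{j=0}^pZ_j(\theta)\Lambda_j,$$

*realizes $E$. The numbers of copies and the matrices $Z_j$ do not depend on the mesh.*

*Proof:* *Step 1: coordinates on $W_1$.* Let $\mu,\nu$ be sequences on the nodes which vanish at $t_0$ and $t_n$. Define $\Theta(\mu,\nu)\in D$ by

$$\langle\Theta(\mu,\nu),v\rangle=\sum_{k=1}^{n-1}\Big(\mu_k\big[v(t_k^-)-v(t_k^+)\big]+\nu_k\big[\dot v(t_k^-)-\dot v(t_k^+)\big]\Big),\qquad v\in D.$$

The range of $\Theta$ is $W_1$, and the pairs with $\nu=0$ give $W_0$.

The $j$-th Legendre polynomial of cell $k$ has value $1$ and derivative $j(j+1)r_k$ at the right endpoint. At the left endpoint these are multiplied by $(-1)^j$ and $(-1)^{j-1}$. The coefficient of $\Theta(\mu,\nu)$ along the normalized polynomial is therefore $\sqrt{(2j+1)r_k}\,\gamma_{jk}$, where

$$\gamma_{jk}=\begin{cases}(\delta\mu)_k+j(j+1)\,r_k(\Sigma\nu)_k,&j\text{ even},\\ (\Sigma\mu)_k+j(j+1)\,r_k(\delta\nu)_k,&j\text{ odd}.\end{cases}\tag{3.5}$$

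The map from $(\mu_{k-1},\mu_k,r_k\nu_{k-1},r_k\nu_k)$ to $(\gamma_{0k},\dots,\gamma_{3k})$ is a fixed invertible matrix. Put

$$\hat\mu_k=\sigma_k^{1/2}\mu_k,\qquad \hat\nu_k=(r_k^3+r_{k+1}^3)^{1/2}\nu_k.$$

Then $\|\Theta(\mu,\nu)\|^2$ is comparable to $\|\hat\mu\|^2+\|\hat\nu\|^2$, with constants depending only on $p$. We may thus use $(\hat\mu,\hat\nu)$ as coordinates for both trial and test functions.

*Step 2: extraction of $X$ and $Y$.* Let primes denote the test function, and define the symmetric, uniformly bounded forms

$$b_j=\frac{\langle\Lambda_j\Theta(\mu,\nu),\Theta(\mu',\nu')\rangle}{2j+1}=\sum_kr_k\gamma_{jk}\gamma'_{jk}.$$

If $\nu'=0$, then (3.5) gives

$$b_0=\sum r\,\delta\mu\,\delta\mu',\qquad \frac{6b_1-b_3}5=\sum r\,\Sigma\mu\,\Sigma\mu',$$

$$\frac{b_2-b_0}6=\sum r^2\,\Sigma\nu\,\delta\mu',\qquad \frac{b_3-b_1}{10}=\sum r^2\,\delta\nu\,\Sigma\mu'.$$

Take the half-sum and half-difference of the first pair, and the half-sum of the second pair. For test functions in $W_0$, we obtain the forms

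$$\langle\hat\mu,\hat\mu'\rangle,\qquad\langle Y\hat\mu,\hat\mu'\rangle,\qquad\langle\Gamma\hat\nu,\hat\mu'\rangle.\tag{3.6}$$

Here $\Gamma$ is diagonal, with

$$\Gamma_{kk}=\frac{r_k^2-r_{k+1}^2}{\sqrt{(r_k+r_{k+1})(r_k^3+r_{k+1}^3)}},\qquad\text{so that}\quad\Gamma^2=X.$$

By symmetry, for trial functions in $W_0$ and test functions in $W_1$, we obtain

$$\langle\hat\mu,\hat\mu'\rangle,\qquad\langle\Gamma\hat\mu,\hat\nu'\rangle.\tag{3.7}$$

Finally, on $W_1\times W_1$,

$$\frac{b_1}8+\frac{b_2}{72}=\langle\hat\nu+U_1\hat\mu,\hat\nu'\rangle+\langle U_2\hat\mu+U_1^*\hat\nu,\hat\mu'\rangle,\tag{3.8}$$

with uniformly bounded $U_1,U_2$.

*Step 3: linearization.* Call a linear system *admissible* if each unknown lies in $W_0$ or $W_1$, each equation is tested against $W_0$ or $W_1$, and each term is a rational affine multiple of one of $b_0,\dots,b_3$.

Identify $W_0$ with the sequences $\hat\mu$. For $y,\tilde y\in W_0$, the equation $\tilde y=Yy$ is admissible by (3.6). To express $\tilde y=Xy$, introduce unknowns $(\hat\mu,\hat\nu)\in W_1$ and $\psi\in W_0$, and impose

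$$\hat\mu=0,\qquad \hat\nu+U_1\hat\mu=\Gamma y,\qquad \psi=U_2\hat\mu+U_1^*\hat\nu,\qquad \tilde y=\Gamma\hat\nu.\tag{3.9}$$

The first and last equations are admissible by (3.6). The middle two together form one equation tested against $W_1$, which is admissible by (3.7) and (3.8). The system (3.9) is triangular in $\hat\mu,\hat\nu,\psi,\tilde y$, with identity blocks on the diagonal, and it gives $\tilde y=Xy$.

Using these two devices repeatedly, introduce an auxiliary unknown for each word in $X,Y$, applied to each component of $y$, which is needed to form $Ry$. Then append the equations $Ry=0$, written in these unknowns. The result is an admissible system, that is, an operator

$$\mathcal R=P_{W''}\sum_{j=0}^3R_j(\theta)\Lambda_j\Big|_{W'},$$

where $W',W''$ are products of copies of $W_0,W_1$, and the $R_j$ are rational affine. The auxiliary equations form a triangular system with a fixed number of blocks. Eliminating them by (1.5) gives $\mathcal R\sim R$.

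*Step 4: symmetrization.* Put $W=W''\times W'$ and

$$\mathcal S=\begin{pmatrix}I&\mathcal R\\\mathcal R^*&0\end{pmatrix}.$$

This has the stated form, because $I=\sum_{j\le p}\Lambda_j$ on $D$. Apart from $1$, its eigenvalues are $\frac12(1\pm\sqrt{1+4\lambda})$, where $\lambda$ runs over the eigenvalues of $\mathcal R^*\mathcal R$. Hence $\mathcal S\sim\mathcal R$, and Lemma 3.1 applies. □

*Proof of Theorem 1.2:* Apply Proposition 3.2 with $p=3$. Then $V=D^m\ominus W$ is a product of copies of $S_3^0$ and $S_3^1$. Let $\Pi_j=\Lambda_0+\dots+\Lambda_j$ be the projection onto $S_j^{-1}$, and write $\mathcal Z=\sum_{j=0}^3F_j\Pi_j$ with rational affine $F_j$.

The first four players control $w_j\in(S_j^{-1})^m$, $j=0,\dots,3$. The fifth controls $w\in D^m$. The last two control the $S_3^0$ components and the $S_3^1$ components of $\pi\in V$. Define the matrix $M(\theta)$ by

$$M(w_0,\dots,w_3,w,\pi)=(w_0-w,\dots,w_3-w,\ \rho,\ \rho+w),\qquad \rho=w-w_3+\sum_{j=0}^3F_jw_j+\pi.$$

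Its diagonal blocks are identities. If the right side vanishes, then $w=0$, then $w_j=0$, and then $\pi=0$. So $M(\theta)$ is invertible.

The first four rows of $M_\Delta$ are $w_j-\Pi_jw$. Eliminate the $w_j$, and subtract $P_V$ times the fifth row from the last row. This gives

$$M_\Delta\sim\big[(w,\pi)\mapsto(\mathcal Zw+\pi,\ P_Vw)\big].$$

The second equation eliminates $P_Vw$, and the $V$-component of the first eliminates $\pi$. What remains is $P_W\mathcal Z|_W=\mathcal S$. Thus $M_\Delta(\theta)$ realizes $E$. Statements (i)–(iii) follow from Lemma 1.1 and the discussion of (1.4). □

**Remark 3.3** The result is not confined to games. With $u=\dot\varphi$, the operator $M_\Delta$ is that of a conforming finite element method for the boundary value problem $-M\ddot\varphi=f$, $\varphi(0)=\dot\varphi(T)=0$. Its discrete inf-sup condition in $H^1$ is therefore undecidable as well.

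## §4. The Penalty Method. Hypothesis (H2).

In [7], $M_{ij}=0$ for $i\ne j$, so the players interact only through the state. With equal penalty parameters, the functional used there is

$$J_\varepsilon=\sum_i\big[J_i(x,u)-J_i(x^i,v^i)\big]+\frac1\varepsilon\|\dot x-Ax-Bu-f\|^2-\frac1\varepsilon\sum_i\|\dot x^i-Ax^i-Bv^i-f\|^2.$$

Here $Bu=\sum_jB_ju_j$, and $v^i$ is $u$ with $u_i$ replaced by $v_i$. The states $x,x^i$ vanish at $0$ and lie in one finite element space. The controls $u_i,v_i$ lie in the space of player $i$.

Let $a_\varepsilon$ be the Hessian of $J_\varepsilon$. We regard it as an operator on $L^2$ in the variables $\dot x,u,\dot x^i,v$, which only replaces the $H^1$ norm by an equivalent one. For a fixed $\varepsilon$ and fine meshes, hypothesis (H2) of [7] asks for a positive lower bound on $\beta((a_\varepsilon)_\Delta)$.

**Theorem 4.1** *Let $E\subset[0,1]^d$ be effectively closed, and let $\kappa>1$ and $T>0$. Take $N=3$ and continuous piecewise linear states. There are constant rational affine matrices $B_i(\theta)$, a choice of element of degree at most six for each control component, and $\varepsilon_*>0$ with the following property.*

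*Fix $\varepsilon\in(0,\varepsilon_*)$, and let*

$$A=0,\qquad C_i=I,\qquad M_{ii}=(2/\varepsilon)I,\qquad M_{ij}=0\quad(i\ne j).$$

*Then for all $\theta\in[0,1]^d$ the game is well posed and $a_\varepsilon$ is invertible. Moreover, $(a_\varepsilon)_\Delta$ satisfies (R1)–(R3) for $\theta\in[0,1]^d$.*

*In particular, it is undecidable whether (H2), at a fixed $\varepsilon$, holds uniformly on all fine meshes. With real affine $B_i(\theta)$, the set $E$ may be any compact subset of $[0,1]^d$.*

*Proof:* Apply Proposition 3.2 with $p=6$, and put $Q=I-\Lambda_0$.

*Step 1: removal of $\Lambda_0$.* By (3.5), the forms $b_j$ with even $j$ are the values of one quadratic polynomial in $j(j+1)$. So on $W_1\times W_1$, the form $b_0$ is a fixed rational combination of $b_2,b_4,b_6$. We can therefore write

$$\mathcal S=I-P_W\mathcal Z'|_W,\qquad \mathcal Z'=\sum_{j=1}^6Z_j'(\theta)\Lambda_j,$$

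with symmetric rational affine $Z'_j$. Since $\mathcal Z'=Q\mathcal Z'Q$, the rules (1.5) give

$$\mathcal S\ \sim\ I-(QP_WQ)\mathcal Z'\ \sim\ \mathcal Y=\begin{pmatrix}\mathcal Z'&I\\I&QP_WQ\end{pmatrix},$$

where $\mathcal Y$ acts on $(QD)^{2m}$.

*Step 2: the game.* Choose a rational $\eta>0$ with $\eta\|\mathcal Y\|\le1$ for all meshes and all $\theta\in[0,1]^d$. Let $S$ run over the eight elements $S_1^{-1},\dots,S_6^{-1},S_6^0,S_6^1$. On $QD$, each of $I$, $\Lambda_1,\dots,\Lambda_6$, $QP_{W_0}Q$ and $QP_{W_1}Q$ is an integer combination of the operators $QP_SQ$. Hence

$$I+\eta\mathcal Y=\sum_SF_S(\theta)\,QP_SQ,$$

with symmetric rational affine $F_S$.

Let the state have dimension $2m$. For $i=1,2$, let $u_i=(u_{i,S})_S$ with $u_{i,S}\in S^{2m}$, and put

$$B_1u_1=\sum_S\tfrac12(F_S+I)u_{1,S},\qquad B_2u_2=\sum_S\tfrac12(F_S-I)u_{2,S}.$$

Player 3 has $B_3=I$ and uses piecewise constants. Let $L_i$ be the restriction of $QB_i$ to the finite element space of player $i$. Then $L_3=0$ and

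$$L_1L_1^*-L_2L_2^*=I+\eta\mathcal Y.\tag{4.1}$$

*Step 3: the continuous problem.* Since all $C_i$ are equal, $K$ is symmetric and nonnegative, so the game is well posed. As quadratic forms,

$$\frac\varepsilon2\,a_\varepsilon=a^0+\frac\varepsilon2\sum_i\big(\|x\|^2-\|x^i\|^2\big),$$

$$a^0=\|u\|^2-\|v\|^2+\|\dot x-Bu\|^2-\sum_i\|\dot x^i-Bv^i\|^2.$$

The operator $a^0$ is multiplication by an invertible matrix, whose inverse is bounded for $\theta\in[0,1]^d$. The remaining term is compact and has norm $O(\varepsilon)$. So $a_\varepsilon$ is invertible for $\varepsilon$ below some $\varepsilon_*$, and Lemma 1.1 gives $(a_\varepsilon)_\Delta\sim a^0_\Delta$.

*Step 4: the discrete problem.* The discrete $\dot x$ ranges over the piecewise constants, and

$$\|\dot x-Bu\|^2=\|\dot x-\Lambda_0Bu\|^2+\|QBu\|^2.$$

Take $\dot x-\Lambda_0Bu$ and $\dot x^i-\Lambda_0Bv^i$ as new variables. These variables, together with $u_3$ and $v_3$, split off as blocks $\pm I$. Since $L_3=0$, the terms $\|QBu\|^2$ and $-\|QBv^3\|^2$ cancel. The form which remains is

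$$\big[\|u_1\|^2-\|v_2\|^2-\|L_1u_1+L_2v_2\|^2\big]+\big[\|u_2\|^2-\|v_1\|^2-\|L_1v_1+L_2u_2\|^2\big].$$

With $L=(L_1\ \ L_2)$ and $\Omega=\operatorname{diag}(I,-I)$, the two brackets have the operators $\Omega-L^*L$ and $-\Omega-L^*L$. By (1.5) and (4.1), these are equivalent to

$$I-L\Omega L^*=-\eta\mathcal Y\qquad\text{and}\qquad I+L\Omega L^*=2I+\eta\mathcal Y\ge I.$$

Therefore $a^0_\Delta\sim\mathcal Y\sim\mathcal S$, which proves (R1)–(R3). The last two assertions follow by using the sets from Corollaries 1.3 and 1.4. □

**Remark 4.2** In Theorem 4.1 the control weights are tied to $\varepsilon$, and we make no claim about the limit $\varepsilon\to0$ for a fixed game. The size of $B_i$ relative to $M_{ii}$ is $O(\varepsilon)$. So a bound on this ratio which is independent of $\varepsilon$ cannot guarantee (H2).

## §5. Lagrange Elements. A Necessary and Sufficient Condition.

The matrix $X$ in §3 came from comparing jumps of values with jumps of derivatives. We now show that, without a $C^1$ element, nonuniform meshes produce no new instability. The proof is a form of the decomposition of two subspaces in [11].

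Assign a Lagrange element to each component of $u$. Let $f_e$ and $f_o$ denote the even and odd parts of a function $f$ on $[-1,1]$. For $0\le\phi\le\pi/2$, let $V_\phi$ be the space of vector polynomials on $[-1,1]$ which obey the assigned degree bounds, and in which every component assigned a continuous element satisfies

$$f_e(1)\sin\phi=f_o(1)\cos\phi.\tag{5.1}$$

Put $M_\phi=P_{V_\phi}M|_{V_\phi}$. The space $V_\phi$ depends continuously on $\phi$, so $\beta_*=\min_\phi\beta(M_\phi)$ is attained.

**Theorem 5.1** *For any constant matrix $M$ and any Lagrange elements on a common mesh,*

$$\beta(M_\Delta)\ge\beta_*\ \text{ for every mesh},\qquad \beta(M_\Delta)\to\beta_*\ \text{ along the uniform meshes}.$$

*Hence, for a well-posed game, the following are equivalent:*

*(i) the method is stable;*

*(ii) $\liminf\beta(G_\Delta)>0$ along the uniform meshes;*

*(iii) $M_\phi$ is invertible for all $\phi\in[0,\pi/2]$.*

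*For rational $M$, condition (iii) is decidable.*

*Proof:* Give $\mathbb R^n$ the inner product $\frac12\sum h_kc_kc'_k$. Let $c\otimes f$ be the function equal to $c_kf$ on cell $k$, in the local coordinate $s\in[-1,1]$. This identifies $\mathbb R^n\otimes L^2(-1,1)$ isometrically with $L^2(0,T)$.

The forms $\|\Sigma y\|^2$ and $\|\delta y\|^2$ on $\mathbb R^{n+1}$ have a positive definite sum, and each has a one-dimensional kernel. Diagonalize them simultaneously. We obtain a basis $y^0,\dots,y^n$ and angles with $\phi_0=0$, $\phi_n=\pi/2$ and $0<\phi_\alpha<\pi/2$ otherwise, such that

$$\Sigma y^\alpha=e^\alpha\cos\phi_\alpha,\qquad \delta y^\alpha=o^\alpha\sin\phi_\alpha.$$

Here $(e^\alpha)_{\alpha<n}$ and $(o^\alpha)_{\alpha>0}$ are orthonormal bases of $\mathbb R^n$, and we set $e^n=o^0=0$.

Every $u\in L^2$ can now be written uniquely as

$$u=\sum_{\alpha=0}^n\big(e^\alpha\otimes f^\alpha_e+o^\alpha\otimes f_o^\alpha\big),\qquad f^0\text{ even},\quad f^n\text{ odd}.$$

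The map $u\mapsto(f^\alpha)$ is an isometry. It commutes with $M$ and respects the degree bounds.

A piecewise polynomial component of $u$ is continuous exactly when there are nodal values $y$ with

$$\sum_\alpha f_e^\alpha(1)e^\alpha=\tfrac12\Sigma y,\qquad \sum_\alpha f_o^\alpha(1)o^\alpha=\tfrac12\delta y.$$

Expand $y$ in the basis $(y^\alpha)$. The condition becomes that $(f^\alpha_e(1),f^\alpha_o(1))$ is a multiple of $(\cos\phi_\alpha,\sin\phi_\alpha)$ for every $\alpha$. This is (5.1).

Thus $M_\Delta$ is the orthogonal direct sum of the $M_{\phi_\alpha}$ with $0<\alpha<n$, the even part of $M_0$, and the odd part of $M_{\pi/2}$. The last two are direct summands of $M_0$ and $M_{\pi/2}$, because $V_0$ and $V_{\pi/2}$ are invariant under $s\mapsto-s$. This proves $\beta(M_\Delta)\ge\beta_*$.

On a uniform mesh we may take $y_k^\alpha$ proportional to $\cos(\pi\alpha k/n)$. This gives $\phi_\alpha=\pi\alpha/(2n)$. These angles become dense, so $\beta(M_\Delta)\to\beta_*$. The equivalences follow from Lemma 1.1.

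Finally, a continuous component of degree $p$ in $V_\phi$ has the basis consisting of $1-\tau+\tau s$ and $(1-s^2)s^j$ for $0\le j\le p-2$, where $\tau=\sin\phi/(\sin\phi+\cos\phi)$. Use monomials for the other components. For rational $M$, the determinant of $\langle M\cdot,\cdot\rangle$ in this basis is a rational polynomial in $\tau$. Sturm's theorem decides whether it has a zero in $[0,1]$. □

**Remark 5.2** Theorem 5.1 also applies to (H2) at a fixed $\varepsilon$. Suppose that $a_\varepsilon$ is invertible, that $B_i$ and $M_{ii}$ are constant, and that the controls and the *derivatives* of the states use Lagrange elements. Then $a_\varepsilon$ is a constant matrix plus a compact operator, and (iii) for that matrix is necessary and sufficient. The conditions on the coefficients and the elements hold in Example 1 of [7].

## §6. Examples

**Example 1** Let two players have scalar controls, with $M_{11}=M_{22}=1$. The first uses $S_0^{-1}$ and the second uses $S_1^0$. Up to a positive factor, the polynomial in the proof of Theorem 5.1 is

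$$(1-M_{12}M_{21})(1-\tau)^2+\tfrac13\tau^2.$$

For a well-posed game, the method is therefore stable exactly when $M_{12}M_{21}<1$. If $M_{12}M_{21}>1$, the game is well posed for small $T$, but the method fails even on uniform meshes.

**Example 2** For the middle-thirds Cantor set, no Turing machine is needed. In Lemma 2.2, replace the graph of Lemma 2.1 by one vertex with two loops, carrying the matrices

$$\Phi_c(\alpha,\zeta)=2\big(\alpha/3,\ \zeta-c\alpha/3\big),\qquad c\in\{0,2\},$$

and take $\xi^0=(1,\theta)$. The forward orbit tends to zero if $\theta=\sum c_k3^{-k}$, and grows like $2^k$ otherwise. The construction of §3 then gives a family of games for which the method is unstable exactly on the Cantor set. For such $\theta$, the meshes constructed for (R2) spell out its ternary digits.

**Example 3** Scale the Mandelbrot set into $[0,1]^2$. It is effectively closed, since one can list the rational boxes on which some iterate of the critical point has modulus greater than $2$. By Theorems 1.2 and 4.1, it is exactly the set of unstable parameters in $[0,1]^2$ for a rational affine family of games under the direct method, and for another such family under the penalty method. In both families, every member is stable on uniform meshes.
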